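\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}
\newcommand{\net}{\mathscr{N}}
\newcommand{\tiles}{\mathscr{T}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\con}[2]{\langle\, #1 \mid #2 \,\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\begin{document}
\onecolumn
\title{On the undecidability of 3-terminal sum-networks with a fixed number of sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sum-network is a directed acyclic network of unit-capacity edges in which
every terminal must compute the sum of the source symbols. Shenvi and Dey
showed that, with three sources and three terminals, solvability can be read
off from pairs of edges, and linear codes are enough. We show that no such
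characterization exists once the number of sources is a large enough constant.
There is an $m_0$ for which it is undecidable whether a sum-network with $m_0$
sources and \emph{three} terminals has a zero-error, possibly nonlinear,
solution over some finite field. Three terminals is the fewest for which this
can happen. The networks in the proof have no scalar or vector linear
solutions, so linear codes are insufficient for three terminals. We also show
that, if the number of sources may grow, every acyclic multiple-unicast network
can be converted into a 3-terminal sum-network that is solvable over some
abelian group exactly when the original network is solvable. The results
concern exact solvability with unrestricted alphabet size, not capacity.
\end{abstract}
\begin{IEEEkeywords}
Network coding, function computation, sum-networks, undecidability, Wang tiles
\end{IEEEkeywords}

\section{Introduction}
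Network coding~\cite{ahlswede} allows a node to transmit functions of what it
receives. Delivering the sum of several source symbols to several terminals is
one of the simplest computing tasks to which it applies. With at most two
sources or at most two terminals, connectivity is all that is
needed~\cite{rama}. Shenvi and Dey~\cite{SD} settled the case of three sources
and three terminals, and left open the characterization for larger numbers.

No criterion can cover all sum-networks at once, because general network
coding reduces to them~\cite{RD} and is undecidable~\cite{li}. This leaves room
for the natural continuation of~\cite{SD}, namely a criterion for each fixed
number of sources and terminals. In that setting only a bounded number of
symbols enter and leave the network, however large it is. We show that this
continuation is impossible, even if the number of terminals stays at three.
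The proof has three ingredients.

\begin{enumerate}
\item {\bf Three terminals can do the work of many.} We force the alphabet to
split into $r$ subgroups of equal size, and we force chosen edges to affect the
first terminal in only one of them. That terminal then acts as $r$ separate
terminals over a smaller alphabet.

\item {\bf A fixed network can force nonlinear operations.} Using the fact
that the majority of three bits flips when all three bits flip, we force the
smaller alphabet to be a Boolean ring $\mathbb{F}_2^I$. We also force two
commuting permutations of $I$.

\item {\bf A long path can test conditions without using terminals.} If a path
begins with a full symbol and must lose information, then the loss happens at
some node, and the side inputs of that node must justify it. We use this to
record a tile for each $i\in I$ as the position at which a path first loses a
bit. The tile set is written entirely into the edges between six paths.
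\end{enumerate}

\subsection{Standard definitions and review of known results}
A network is a finite directed acyclic multigraph. An \emph{alphabet} is a
finite abelian group $G$ with $|G|\geq 2$. Each source generates one symbol of
$G$, and each edge carries one symbol of $G$, which may be any function of the
symbols available at its tail.

\begin{definition}
An \emph{$ms/nt$ sum-network} has $m$ sources and $n$ terminals. It is
\emph{solvable over $G$} if some code lets every terminal compute the sum of
the source symbols for all values of these symbols. It is \emph{solvable} if it
is solvable over the additive group of some finite field. A code is
\emph{linear} if all its functions are group homomorphisms.
\end{definition}

Linear codes in this sense include the scalar and vector linear codes. A
$(k,k)$ block code over $\mathbb{F}_2$ is a code over the group
$\mathbb{F}_2^k$.

\begin{definition}
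In a \emph{multiple-unicast network}, each source symbol is demanded by
exactly one terminal. Each such pair is a \emph{session}.
\end{definition}

The following results are the closest to ours.

$\bullet$ A sum-network with at most two sources or at most two terminals is
solvable if and only if every source has a path to every
terminal~\cite{rama}; see also~\cite{RL}.

$\bullet$ A $3s/3t$ sum-network with all these paths is non-solvable exactly
when two of its edges satisfy six explicit conditions. Otherwise it has a
scalar linear solution over every field other than $\mathbb{F}_2$~\cite{SD}.

$\bullet$ Rai and Dey~\cite{RD} convert a multiple-unicast network with $k$
sessions into an equivalent sum-network with $k+1$ sources and $2k$ terminals.
The insufficiency of linear codes~\cite{DFZ05} thereby passes to sum-networks
with many terminals.

$\bullet$ Vector linear solvability of general networks is
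undecidable~\cite{KY}, and Li~\cite{li} proved the same for arbitrary codes. He
had earlier reduced periodic tiling to networks in which some messages and
edges have prescribed sizes~\cite{lifixed}. In these reductions the number of
decoding requirements grows with the instance.

$\bullet$ Kamath et al.~\cite{kamath} reduce $k$ unit-rate sessions to two
sessions of rates $k-1$ and $k$. Here the number of terminals is fixed, but the
rates grow.

$\bullet$ For a fixed number of unit-rate sessions and a fixed field, scalar
linear solvability can be decided in polynomial time~\cite{iwama}.

\subsection{Our contribution}
1. We prove that solvability of $m_0s/3t$ sum-networks by arbitrary codes is
undecidable, for an absolute constant $m_0$ (Theorem~\ref{th:main}). The
constant is large, and we have not tried to reduce it. By~\cite{rama}, the
number of terminals cannot be reduced.

2. It follows that linear codes are insufficient for $m_0s/3t$ sum-networks,
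and that the field size they need has no computable bound in terms of the
number of edges (Corollary~\ref{cor:main}).

3. We reduce the solvability of any multiple-unicast network to that of a
3-terminal sum-network with polynomially many sources
(Theorem~\ref{th:unicast}).

Some of our tools adapt earlier ones. Endomorphisms of the alphabet are
represented by edges in~\cite{li}, by a different construction. The counting in
Lemma~\ref{lem:frame} is in the spirit of the generalized M-networks
of~\cite{DFZ07}. The last step of Theorem~\ref{th:unicast} is the argument by
which Effros, El Rouayheb and Langberg~\cite{EEL} relate network coding to
index coding.

Section~\ref{sec:notation} defines the building blocks,
Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs}
proves them. Section~\ref{sec:conclusion} lists what remains open.

\section{Notations and new definitions}\label{sec:notation}
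We write $q=|G|$. We describe a network by listing \emph{wires}. Each wire has
a list of \emph{inputs}, which are sources or earlier wires, and it carries one
symbol of $G$ that is an arbitrary function of them. In the graph, a wire is a
single edge, and its tail receives an edge from each input source and from the
head of each input wire. These connecting edges may be assumed to copy their
symbols. We use the same letter for a source or wire and for its value.

\begin{definition}
A \emph{scheme} consists of sources, wires, and three nonempty lists of sources
and wires. The members of the $i$-th list are the \emph{terms of equation $i$}.
A \emph{solution} over $G$ is a choice of the wire functions, and of a function
$\alpha_{i,X}:G\to G$ for each term $X$ of equation $i$, such that
\begin{equation}\label{eq:scheme}
\sum_{X}\alpha_{i,X}(X)=\text{the sum of all the sources},\qquad i=1,2,3.
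\end{equation}
We call $\alpha_{i,X}(X)$ the \emph{contribution} of $X$ to equation $i$.
\end{definition}

After adding constants, we always assume that all wires vanish when all sources
vanish, and that $\alpha_{i,X}(0)=0$.

\begin{definition}
A \emph{register $f$ on equation 1} consists of two sources $s_f,s'_f$ and
three wires:
\begin{itemize}
\item $Z_f$, whose inputs are $s_f$ and some sources called the \emph{clients}
of $f$;
\item $A_f$, whose inputs are $Z_f$ and some \emph{covering sources};
\item $B_f$, whose inputs are $Z_f$ and $s'_f$.
\end{itemize}
It supplies the terms $A_f,B_f,s_f$ to equation 1, the terms $A_f,s'_f$ to
equation 2, and the term $B_f$ to equation 3. These two sources and three wires
are used nowhere else. A \emph{register on equation 2} is defined by exchanging
equations 1 and 2.

A covering source belongs to a set of registers on the same equation. It is an
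input of their wires $A_f$ and of no other wire, and it is a term of exactly
the other two equations. All remaining wires and terms of the scheme are
\emph{outer}. A client belongs to one register and is not a term, but it may be
an input of outer wires. All remaining sources are \emph{free}.
\end{definition}

A client \emph{misses} equation $i$ if no path of outer wires leads from it to
a term of equation $i$. An assignment of values to the sources is
\emph{admissible} if the following two conditions hold. First, all $s_f$, all
$s'_f$ and all covering sources are zero. Second, for each register, the
nonzero clients all miss one common equation other than the register's own. We
write $\Sigma_f$ for the sum of the clients of $f$, and $O_i$ for the total
contribution of the outer terms to equation $i$.

\begin{definition}
A \emph{packing wire} for a set of registers is an outer wire whose inputs are
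one new client of each of them. It is a term of equations 1 and 2 only, and is
an input of no wire. For $r\geq 2$, a \emph{frame of order $r$} consists of
\begin{itemize}
\item registers $f_0,f_1,\ldots,f_r$ on equation 1, and registers $k,k'$ on
equation 2;
\item a covering source for $\{k,k'\}$, and one for
$\{f_0,\ldots,f_r\}\setminus\{f_j\}$ for each $0\leq j\leq r$;
\item a packing wire for $\{f_j,k\}$ for each $0\leq j\leq r$, and one for
$\{k',f_1,\ldots,f_r\}\setminus\{f_j\}$ for each $1\leq j\leq r$.
\end{itemize}
\end{definition}

\begin{definition}
Given a frame, a \emph{port for $j$}, where $1\leq j\leq r$, is a further
packing wire for $\{f_j,k\}$ that has additional inputs. We say that it
\emph{sees} these inputs. Its \emph{output} is its contribution to equation 1
when its own two clients are zero. A \emph{padded} wire is an outer wire that
is a term of equation 2 and has, besides its stated inputs, a new client of
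$k$, called its \emph{ballast}.
\end{definition}

Throughout, a ``new'' client is an input of just one outer wire.

\begin{definition}
A \emph{tile set} $\tiles$ consists of a number $L$ and nonempty relations
$R_1,R_2\subseteq\{1,\ldots,L\}^2$. A \emph{periodic tiling} consists of a
nonempty finite set $I$, commuting permutations $\sigma_1,\sigma_2$ of $I$, and
a map $\tau:I\to\{1,\ldots,L\}$ with $(\tau(i),\tau(\sigma_d i))\in R_d$ for
all $i\in I$ and $d=1,2$.
\end{definition}

If $R_1,R_2$ are the horizontal and vertical matching relations of $L$ Wang
tiles, this is the usual notion. Indeed, a doubly periodic tiling of the plane
gives such data on a torus. Conversely,
$(n_1,n_2)\mapsto\tau(\sigma_1^{n_1}\sigma_2^{n_2}i)$ is a doubly periodic
tiling for any $i\in I$.

\section{Results}\label{sec:results}
We state the two theorems first, followed by the lemmas that they share.

\begin{theorem}\label{th:main}[{\bf Undecidability with three terminals}]
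There are a constant $m_0$ and an algorithm that converts each tile set
$\tiles$ into an $m_0s/3t$ sum-network $\net_\tiles$ such that the following
hold.

A. If $\tiles$ has a periodic tiling, then $\net_\tiles$ is solvable over a
finite field of characteristic 2. Otherwise $\net_\tiles$ is not solvable over
any alphabet.

B. $\net_\tiles$ has no linear solution over any alphabet.

C. Consequently, for all fixed $m\geq m_0$ and $n\geq 3$, it is undecidable
whether an $ms/nt$ sum-network is solvable.
\end{theorem}

It is essential that the field is not fixed, since solvability over a given
alphabet can be decided by exhaustive search. One may, however, fix the field
$\mathbb{F}_2$ and ask whether a $(k,k)$ block code exists for some $k$. By
part A, this too is undecidable.

\begin{corollary}\label{cor:main}
Some solvable $m_0s/3t$ sum-networks have no linear solution. No computable
function of the number of edges bounds the size of the smallest field over
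which a solvable $m_0s/3t$ sum-network can be solved.
\end{corollary}

\begin{theorem}\label{th:unicast}[{\bf Three terminals capture multiple unicast}]
Let $\mathscr{M}$ be a multiple-unicast network, and let $r\geq 2$ be the
number of its sessions plus the number of its edges. One can construct a
3-terminal sum-network $\net$ with $O(r^2)$ sources such that the following
hold.

A. If $\net$ is solvable over $G$, then $|G|=h^r$ for an integer $h$, and
$\mathscr{M}$ is solvable over an alphabet of size $h$.

B. If $\mathscr{M}$ is solvable over an alphabet $H$, then $\net$ is solvable
over $H^r$.
\end{theorem}

\begin{lemma}\label{lem:scheme}
From a scheme with $m$ sources and a total of $m'$ terms in its three lists,
one can construct an $(m+m')s/3t$ sum-network that is solvable over $G$ if and
only if the scheme has a solution over $G$. Every solution of the network gives
a solution of the scheme with the same wire functions, up to additive
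constants.
\end{lemma}

\begin{lemma}\label{lem:register}
Suppose that every register of a scheme has a client that misses equation 3.

A. In any solution, each register $f$ has an associated endomorphism of $G$,
also written $f$, with two properties. The images of the registers that share a
covering source sum to $G$. For every admissible assignment,
\begin{equation}\label{eq:outer}
O_i=\sum_{s\ \mathrm{free}}s+\sum_{f\ \mathrm{on\ equation}\ i}f(\Sigma_f),
\qquad i=1,2,3.
\end{equation}

B. Conversely, suppose that endomorphisms with the first property are given,
and that the outer wires and terms are chosen so that \eqref{eq:outer} holds
for all assignments. Then these choices extend to a solution.
\end{lemma}

\begin{lemma}\label{lem:frame}
Take a solution of a scheme that contains a frame of order $r$. Let $F_j$ and
$K$ be the images of $f_j$ and $k$, and let $h=q/|K|$. Then
$G=F_1\oplus\cdots\oplus F_r$, and every $F_j$ has order $h$. For
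$1\leq j\leq r$, the projection $\pr_j:G\to F_j$ restricts to an isomorphism
from $F_0$ to $F_j$, and the output of every port for $j$ lies in $F_j$.
\end{lemma}

\section{Proofs}\label{sec:proofs}
The only outside result that we use is the following.

\begin{lemma}\label{lem:GK}\cite{GK}
It is undecidable whether a tile set has a periodic tiling.
\end{lemma}

{\bf Proof of Lemma~\ref{lem:scheme}:}

For each term $X$ of equation $i$, add a source $v_{i,X}$ and a wire $N_{i,X}$
with inputs $X$ and $v_{i,X}$. Terminal $t_i$ receives the wires $N_{i,X}$. It
also receives directly all the sources $v_{i',X}$ with $i'\neq i$. A solution
of the scheme gives a solution of the network by setting
$N_{i,X}=v_{i,X}+\alpha_{i,X}(X)$.

Conversely, take a solution of the network, fix $i$, and set $v_{i',X}=0$ for
$i'\neq i$. Let $\omega$ be the tuple of the original sources and
$\Sigma\omega$ their sum. Since $t_i$ decodes, the map
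$v_{i,X}\mapsto N_{i,X}$ is a bijection for each $\omega$. Let
$\rho_{X,\omega}$ be its inverse. On an arbitrary tuple $(n_X)$, the decoder
returns
\[
\sum_X\rho_{X,\omega}(n_X)+\Sigma\omega ,
\]
and so this expression does not depend on $\omega$. The $n_X$ vary
independently. Hence each $\rho_{X,0}-\rho_{X,\omega}$ is a constant
$g_X(\omega)$, and $\sum_Xg_X(\omega)=\Sigma\omega$. Finally, $g_X(\omega)$ is
the value of $\rho_{X,0}(N_{i,X})$ at $v_{i,X}=0$, so it is a function of $X$
alone. This gives \eqref{eq:scheme}.

{\bf Proof of Lemma~\ref{lem:register}:}

We treat a register $f$ on equation 1, the other case being symmetric, and we
drop the subscript from $Z_f,A_f,B_f$.

{\it Part A.} When only $s'_f$ is nonzero, equations 1 and 3 read
$\alpha_{1,B}(B)=s'_f=\alpha_{3,B}(B)$. So $B$ takes every value, and
$\alpha_{1,B}=\alpha_{3,B}$. When only $s_f$ is nonzero, equations 2 and 3 read
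$\alpha_{2,A}(A)=s_f=\alpha_{3,B}(B)$. So $Z$ and $A$ are then bijective
functions of $s_f$, and we relabel the values of $Z$ so that $Z=s_f$ in this
situation. Define $f=-\alpha_{1,A}\circ\alpha_{2,A}^{-1}$. Whenever $s'_f$ and
the covering sources vanish, $A$ and $B$ are functions of $Z$ alone. Their
joint contribution to the three equations is therefore
\begin{equation}\label{eq:triple}
(Z-f(Z),\ Z,\ Z).
\end{equation}

Now let the only nonzero sources be $s_f$ and some clients of $f$ that all miss
equation $i$, where $i\in\{2,3\}$. Equation $i$ gives $Z=s_f+\Sigma_f$. With a
single client $c$ that misses equation 3, equation 1 then gives
\[
f(s_f+c)=\alpha_{1,s_f}(s_f)+O_1 ,
\]
where $O_1$ depends only on $c$. Both summands vanish at zero, so $f$ is
additive.

The wire $Z$ depends only on $s_f$ and the clients of $f$. Thus $Z=\Sigma_f$ in
every admissible assignment. Subtracting \eqref{eq:triple}, for all the
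registers, from \eqref{eq:scheme} gives \eqref{eq:outer}. Lastly, suppose that
only one covering source is nonzero. The equation of its registers writes its
value as a sum of elements of their images, so these images sum to $G$.

{\it Part B.} For each covering source $c$, choose functions $\gamma_{c,f}$
with $-\sum_ff(\gamma_{c,f}(c))=c$, where $f$ runs over its registers. Put
\[
Z=s_f+\Sigma_f,\qquad A=Z+\sum_c\gamma_{c,f}(c),\qquad B=Z+s'_f .
\]
Let $A$ contribute $-f(A)$ to equation 1 and $A$ to equation 2. Let $B$
contribute $B$ to equations 1 and 3. Let $s_f$ contribute $f(s_f)$, and let
$s'_f$ contribute $s'_f$. Let $c$ contribute $c-\sum_f\gamma_{c,f}(c)$ to
equation 2 and $c$ to equation 3. Adding these contributions to
\eqref{eq:outer} gives \eqref{eq:scheme}.

{\bf Proof of Lemma~\ref{lem:frame}:}

The clients of the packing wires miss equation 3, so
Lemma~\ref{lem:register} applies. Let $K'$ be the image of $k'$. For
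$1\leq j\leq r$, let $F^j$ be the sum of the $F_i$ with $1\leq i\leq r$ and
$i\neq j$.

Let only the clients of one packing wire vary. By \eqref{eq:outer}, its pair of
contributions runs over $F_j\times K$ or over $F^j\times K'$, according to its
type. A wire has only $q$ values, so $|F_j|\leq h$ and $|F^j||K'|\leq q$. Since
$K+K'=G$, we have $|K'|\geq h$, and hence $|F^j|\leq q/h$. The covering sources
also give $F_j+F^j=G$ and $F_0+F^j=G$. Both sums must then be direct, with
$|F_j|=|F_0|=h$. This proves the statements about the subgroups.

Now let only the two clients of a port for $j$ vary. Its pair of contributions
runs over the $q$ elements of $F_j\times K$. So the port takes all $q$ values,
and each of them contributes an element of $F_j$ to equation 1. This completes
the proof.

\medskip
In both constructions below, the only outer terms of equation 1 are the ports
and the packing wires of the frame. When we analyse a solution, we set the new
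clients of these wires to zero.

\begin{observation}\label{obs:ports}
The following hold for admissible assignments.

(i) Projecting \eqref{eq:outer} for $i=1$ onto $F_j$ shows that the outputs of
the ports for $j$ add up to
\begin{equation}\label{eq:check}
\pr_jf_0(\Sigma_{f_0})+f_j(\Sigma_{f_j})+\sum_{s\ \mathrm{free}}\pr_j(s).
\end{equation}

(ii) Restrict each ballast to a set of coset representatives of $\ker k$ that
contains $0$, and identify this set with $K$. When the other sources are fixed,
a padded wire is an injective function of its ballast. Indeed, the ballast
changes $O_2$ by \eqref{eq:outer}, and it can do so only through that wire.
\end{observation}

\begin{observation}\label{obs:standard}
For any alphabet $H$, the frame can be realized over $G=H^r$ as follows. Let
$f_j$ keep coordinate $j$ and erase the others, for $1\leq j\leq r$. Let
$f_0(s)=(s_1,\ldots,s_1)$. Let $k$ keep coordinates $2,\ldots,r$, and let $k'$
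keep coordinate 1. The covering conditions hold. Each packing wire must
contribute $r$ coordinates of its clients in total, and it simply carries them.

A padded wire carries the last $r-1$ coordinates of its ballast and contributes
them to equation 2. Its first coordinate, the \emph{payload}, may be any
$H$-valued function of its other inputs. A port for $j$ treats its client of
$k$ in the same way. Its first coordinate is the desired output plus coordinate
$j$ of its client of $f_j$, and it contributes this to coordinate $j$ of
equation 1.
\end{observation}

We prove Theorem~\ref{th:unicast} first, because it is the simpler use of the
frame.

{\bf Proof of Theorem~\ref{th:unicast}:}

Take a frame of order $r$, and index $1,\ldots,r$ by the sessions and the edges
of $\mathscr{M}$. Add a client $x_i$ of $f_i$ for each session $i$, and a
client $y_e$ of $f_e$ for each edge $e$. For each $e$, add a padded wire $T_e$
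whose inputs are $y_e$ and all the $x_i$. Call $x_i$ \emph{local} to the node
that generates message $i$, and call $y_e$ local to the head of $e$. Add one
port for each edge $e$, which sees all the wires $T$ and the sources local to
the tail of $e$. Add one port for each session $i$, which sees all the wires
$T$ and the sources local to the terminal of $i$. Let $\net$ be the network
given by Lemma~\ref{lem:scheme}.

{\it Part A.} By Lemma~\ref{lem:frame}, $q=h^r$. Restrict $x_i$ and $y_e$ to
coset representatives of the kernels of their registers, and so identify them
with elements of $F_i$ and $F_e$. All clients miss equation 3. By
\eqref{eq:check}, port $e$ outputs $y_e$ and port $i$ outputs $x_i$.

Fix $x=(x_i)$. The tuple $T=(T_e)$ determines the $y_e$ one after another, in
topological order. By Observation~\ref{obs:ports}(ii), it then determines the
ballasts. Since $h|K|=q$, the map from $y$ and the ballasts to $T$ is a
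bijection. So some $y(x)$, with suitable ballasts, gives $T=0$. Use the port
functions at $T=0$ as the encoding and decoding functions of $\mathscr{M}$.
Then edge $e$ carries $y_e(x)$, and terminal $i$ recovers $x_i$.

{\it Part B.} Suppose that edge $e$ carries $\varphi_e(x)$ in a solution over
$H$. Use Observation~\ref{obs:standard}, and let $x_i$ and $y_e$ stand for the
coordinates kept by $f_i$ and $f_e$. Give $T_e$ the payload
$y_e+\varphi_e(x)$. Each port recovers the symbols that enter its node of
$\mathscr{M}$ by subtraction. So port $i$ can output $x_i$, and port $e$ can
compute $\varphi_e(x)$ and output $y_e$. Thus \eqref{eq:outer} holds, and
Lemma~\ref{lem:register}B applies.

{\bf Proof of Theorem~\ref{th:main}:}

We describe a scheme, and let $\net_\tiles$ be the network that
Lemma~\ref{lem:scheme} gives for it. We then show that a periodic tiling is
sufficient and necessary for the scheme to have a solution. Parts B and C come
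last.

{\bf Construction:}

The scheme contains a frame, whose order $r$ is fixed below. There are eight
further clients of $f_0$: two \emph{masks} $v,v'$, and six \emph{variables}
$\omega=(u,a,b,w,w',w'')$. There are twelve free sources
$\lambda=(x_\ell,y_\ell,z_\ell)_{\ell=1}^4$, and the index $\ell$ is read
modulo 4. All twelve are terms of equation 2. The $x_\ell$ and $y_\ell$ are
also terms of equation 3. The ten sources $a,b,x_\ell,y_\ell$ are the
\emph{controls}.

{\it Rails.} Rail $\ell$ consists of a wire $U_{\ell,0}$ with inputs
$x_\ell,z_\ell$, and of wires $U_{\ell,p}$ with inputs $U_{\ell,p-1},y_\ell$
for $1\leq p\leq L$. The last wire $U_{\ell,L}$ is a term of equation 3. The
\emph{drain} of rail $\ell$ is a padded wire with input $z_\ell$. It too is a
term of equation 3, and it is an input of no wire.

{\it Accumulators.} For $d=1,2$, accumulator $d$ is a path of wires. The inputs
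of the first wire are $w$ and a new client of $k$, the ballast of the
accumulator. It is followed by one wire for each pair $(p,p')\in R_d$, in any
order. The inputs of this wire are the preceding wire and the four \emph{taps}
\begin{equation}\label{eq:taps}
U_{d,\,p-1},\qquad U_{d+1,\,p},\qquad U_{d+2,\,p'-1},\qquad U_{d+3,\,p'} .
\end{equation}
The last wire is called $Y_d$. It is a term of equation 2, and it is the only
wire of the accumulator that is used elsewhere. So
Observation~\ref{obs:ports}(ii) also holds for $Y_d$.

The rest of the scheme is the same for all $\tiles$. It is built from unknowns,
constraints and checks.

{\it Unknowns.} An \emph{unknown} $g$ has a list of arguments, taken from the
variables and the controls. It gets two padded wires. The inputs of $P_g$ are
$v$ and the arguments of $g$. The inputs of $Q_g$ are $v'$ and all the
variables and controls.

There is one exception. The function $0$, each of the six variables, and
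$\hat w=w+w'+w''$ are sums of sets of variables, and we treat them as
\emph{fixed} unknowns. The arguments of a fixed unknown are the variables in
its set, and the inputs of $Q_g$ are only $v'$ and the other variables.

We use the letters $S_1,S'_1,S_2,S'_2$, and a letter $M_c$ for each control
$c$. The remaining unknowns are as follows.
\begin{itemize}
\item For each letter $X$, an unknown $p_X$. Its arguments are $u,c$ if
$X=M_c$, and $u$ otherwise. We write $p_c$ for $p_{M_c}$.
\item An unknown $\mu$ with arguments $a,b$.
\item For each $c$ among the $x_\ell,y_\ell$, an unknown $\theta_c$ with
argument $c$.
\item An unknown $[\pi]$, whose arguments are $w$ and all the controls, for
each word $\pi$ that is a single letter or a nonempty suffix of a word in
C6--C8 below. For the empty word, $[\emptyset]=w$.
\end{itemize}

{\it Constraints.} A \emph{constraint} $\con{g-g'}{\Lambda}$ is meant to say
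that the list $\Lambda$ determines $g-g'$. The list may contain sources, the
wires $U_{\ell,L}$ and $Y_d$, and differences of two unknowns. A difference
$g_1-g_2$ in a list stands for a padded wire $W$ whose inputs are the arguments
of $g_1$ and $g_2$. For each such $W$ we add the constraint
$\con{g_1-g_2}{W}$. The other constraints are these.
\begin{itemize}
\item[C1.] $\con{\hat w-0}{w-w',\ w''}$.
\item[C2.] $\con{[X\pi]-p_X}{u-[\pi],\ \text{all controls}}$, for each unknown
$[X\pi]$ with first letter $X$.
\item[C3.] $\con{p_a-p_b}{u,\ a-b}$, $\con{\mu-p_a}{u-b,\ a}$ and
$\con{\mu-p_b}{u-a,\ b}$.
\item[C4.] $\con{\hat w-u}{w-p_a,\ w'-p_b,\ w''-\mu,\ u-a,\ u-b}$.
\item[C5.] $\con{p_a-p_c}{u,\ a-\theta_c}$, for each $c$ among the
$x_\ell,y_\ell$.
\item[C6.] $\con{[\pi]-[\pi']}{\text{all controls}}$, where $(\pi,\pi')$ runs
over the pairs
\[
(M_aM_c,\ M_cM_a),\quad (S_dS'_d,\ \emptyset),\quad (S_1S_2,\ S_2S_1),\quad
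(S_dM_aS'_dM_b,\ M_bS_dM_aS'_d),
\]
for all controls $c\neq a$ and $d=1,2$.
\item[C7.] $\con{[M_{x_\ell}M_{y_\ell}]-0}{w,\ U_{\ell,L}}$, for each $\ell$.
\item[C8.] $\con{w-[\pi_d]}{Y_d}$ for $d=1,2$, where
$\pi_d=M_{x_d}M_{x_{d+1}}M_{y_{d+1}}\,S_d\,
M_{x_{d+2}}M_{x_{d+3}}M_{y_{d+3}}\,S'_d$.
\end{itemize}

{\it Checks.} Each \emph{check} has its own index $j$ and two ports for $j$.
The \emph{auxiliary} port sees all the free sources, except as stated in (c).
There are three kinds of checks.
\begin{itemize}
\item[(a)] For each unknown $g$, a check whose \emph{main} port sees
$P_g,Q_g$.
\item[(b)] For each constraint $\con{g-g'}{\Lambda}$, a check whose main port
sees $P_g,Q_{g'}$ and $\Lambda$.
\item[(c)] For each $c$ among the $x_\ell,y_\ell$, a check whose main port sees
the masks, the variables and the wire for $a-\theta_c$. Its auxiliary port does
not see $c$.
\end{itemize}

Let $r$ be the number of checks, which is an absolute constant. The tile set
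affects only the wires inside the rails and the accumulators. It does not
affect the number of sources or the number of terms. By
Lemma~\ref{lem:scheme}, $\net_\tiles$ therefore has three terminals and a
constant number $m_0$ of sources.

{\bf Sufficiency:}

Let $(I,\sigma_1,\sigma_2,\tau)$ be a periodic tiling. Let $H=\mathbb{F}_2^I$,
with coordinatewise multiplication. Then $G=H^r$ is the additive group of the
field of order $2^{r|I|}$. Use Observation~\ref{obs:standard}, and let each
mask and variable stand for its first $H$-coordinate. For $c$ among the
$x_\ell,y_\ell$, let $\bar c\in H$ be coordinate $j$ of $c$, where $j$ is the
index of check (c) for $c$. Put $\bar a=a$ and $\bar b=b$.

Interpret $M_c$ as multiplication by $\bar c$. Define $S_d$ by
$(S_dt)_i=t_{\sigma_di}$, and let $S'_d$ be its inverse. Put
\[
p_X=Xu,\qquad \mu=ab,\qquad \theta_c=\bar c,\qquad [\pi]=\pi w .
\]
Give $P_g$ the payload $v+g$, give $Q_g$ the payload $v'+\Sigma\omega-g$, and
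give each wire $W$ its difference as payload. The word $\pi_d$ acts as
multiplication by
\begin{equation}\label{eq:chi}
\chi_d(\lambda)=\bar x_d\,\bar x_{d+1}\,\bar y_{d+1}\cdot
S_d(\bar x_{d+2}\,\bar x_{d+3}\,\bar y_{d+3}).
\end{equation}

All wires of rail $\ell$ carry the last $r-1$ coordinates of $z_\ell$. The
drain carries the first coordinate of $z_\ell$ as its payload. Together,
$U_{\ell,L}$ and the drain can contribute $z_\ell$ to equation 3. Bit $i$ of
the payload of $U_{\ell,p}$ is $(\bar x_\ell)_i$ if $p<\tau(i)$, and is
$(\bar x_\ell\bar y_\ell)_i$ if $p\geq\tau(i)$. Each wire can compute this from
its inputs, and the last payload is $\bar x_\ell\bar y_\ell$.

All wires of accumulator $d$ carry the last $r-1$ coordinates of its ballast,
and its first payload is $w$. The wire for $(p,p')$ treats each $i$ with
$\tau(i)=p$ and $\tau(\sigma_di)=p'$. It reads payload bit $i$ of its first two
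taps and payload bit $\sigma_di$ of its last two taps. The product of these
four bits is bit $i$ of $\chi_d$. If the product is 1, the wire sets bit $i$ of
its own payload to zero. Every $i$ is treated by exactly one wire, so $Y_d$ has
payload $(1+\chi_d)w$.

In every constraint, $\Lambda$ now determines $g-g'$. For C4 this is the
identity
\[
ua+ub+ab+u=(u+a)(u+b)
\]
in $H$, and the other cases are immediate. So each main port can output
$v+v'+\Sigma\omega$, and in check (c) it can add $\bar c$. Each auxiliary port
for $j$ outputs the sum of the $j$-th coordinates of the sources that it sees.
Each free source contributes itself wherever it is a term. Then
\eqref{eq:outer} holds for all assignments, and Lemma~\ref{lem:register}B gives
a solution.

{\bf Necessity:}

Take a solution over any alphabet $G$. Put $H=F_0$, and identify each $F_j$
with $H$ by Lemma~\ref{lem:frame}. Restrict the masks and variables to a set of
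coset representatives of $\ker f_0$ that contains $0$, and so identify them
with elements of $H$. Except in Claim~\ref{cl:rail}, we set the ballasts of the
drains to zero. All other clients miss equation 3, so our assignments are
admissible.

We use $J(\lambda)$ for an $H$-valued function of $\lambda$ alone, which may
change from one occurrence to the next. By \eqref{eq:check}, the main port of
every check outputs
\begin{equation}\label{eq:main}
v+v'+\Sigma\omega+J(\lambda).
\end{equation}

\begin{claim}\label{cl:constraints}
Each unknown can be assigned an $H$-valued function of its arguments, with the
fixed unknowns equal to their sums, so that the following holds. For every
constraint $\con{g-g'}{\Lambda}$ in C1--C8, some $g-g'+J(\lambda)$ is a
function of $\Lambda$. Here each difference $g_1-g_2$ in $\Lambda$ is read as
some $g_1-g_2+J(\lambda)$ that depends only on the arguments of $g_1$ and
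$g_2$.
\end{claim}
{\it Proof:} Say that a padded wire \emph{conveys} an $H$-valued function
$\phi$ if there is a map $\rho:G\to H$ such that, for all values of the other
sources, the wire runs exactly over $\rho^{-1}(\phi)$ as its ballast varies. In
that case we can choose the ballast so that the wire takes a fixed
representative of $\rho^{-1}(\phi)$. The wire then becomes a function of $\phi$
alone. The wires $P_g,Q_g,W$ have only sources as inputs and have separate
ballasts, so these choices can be made simultaneously.

Consider check (a) for $g$, and fix $\zeta=(\omega,\lambda)$. By
\eqref{eq:main}, $P_g$ determines $v$. It then determines its ballast by
Observation~\ref{obs:ports}(ii). Since $h|K|=q$, it is a bijective function of
these two. Let $\rho_\zeta:G\to H$ recover $v$ from $P_g$, and likewise let
$\rho'_\zeta$ recover $v'$ from $Q_g$. On an arbitrary pair $(n,n')\in G^2$,
the main port outputs
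\[
\rho_\zeta(n)+\rho'_\zeta(n')+\Sigma\omega+J(\lambda),
\]
so this expression does not depend on $\zeta$. Hence $\rho_0-\rho_\zeta$ and
$\rho'_0-\rho'_\zeta$ are constant functions. Let $g(\zeta)$ be the value of
the first. It depends only on the arguments of $g$, and $g(0)=0$. Moreover,
\[
P_g\ \text{conveys}\ v+g,\qquad
Q_g\ \text{conveys}\ v'+\Sigma\omega-g+J(\lambda).
\]
For a fixed unknown, $Q_g$ does not depend on the arguments of $g$. So $g$ is
their sum.

Now consider check (b). Choose $v$ and $v'$ so that the functions conveyed by
$P_g$ and $Q_{g'}$ are zero, and choose the ballasts as above. This does not
affect $\Lambda$. The output of the main port is then a function of $\Lambda$.
By \eqref{eq:main}, some $g-g'+J(\lambda)$ is therefore a function of the
sources and wires in $\Lambda$.

Apply this first to $\con{g_1-g_2}{W}$. It gives
$\rho(W)=g_1-g_2+J(\lambda)$ for some $\rho:G\to H$. In each of our
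differences, $g_1$ is a variable that is not an argument of $g_2$, so $\rho(W)$
takes all $h$ values. By Observation~\ref{obs:ports}(ii), each fibre of $\rho$
has at least $|K|$ elements, and hence exactly $|K|$. So $W$ conveys
$g_1-g_2+J(\lambda)$. Choosing the ballasts of the wires $W$ in C1--C8 as above
proves the claim.

\begin{claim}\label{cl:ring}
There is an identification $H=\mathbb{F}_2^I$, with $I$ nonempty, such that the
following hold.

(i) For each $c$ among the $x_\ell,y_\ell$, there is a surjection
$c\mapsto\bar c$ from $G$ to $H$.

(ii) There are commuting permutations $\sigma_1,\sigma_2$ of $I$ such that, for
$a=b=0$, every unknown $[\pi]$ in C7 and C8 equals $\pi w+J(\lambda)$. Here
$M_c$ is multiplication by $\bar c$, $(S_dt)_i=t_{\sigma_di}$, and
$S'_d=S_d^{-1}$.
\end{claim}
{\it Proof:} Except in Step 4, we use each constraint with $\lambda$ held
fixed. The functions $J(\lambda)$ are then constants and may be ignored.

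{\it Step 1: Additive operators.} By C1, $w+w'+w''$ is unchanged when any $t$
is added to both $w$ and $w'$. So $2t=0$ for all $t\in H$, and signs no longer
matter.

Fix the controls. For the empty word $\pi$, C2 says that $[X](w)+p_X(u)$ is a
function of $u+w$. Hence $p_X(u+t)+p_X(u)=[X](t)+[X](0)$ does not depend on
$u$. So $u\mapsto p_X(u)+p_X(0)$ is an endomorphism of $H$, which we denote by
$X$. The endomorphism $M_c=M_c(c)$ depends only on $c$, and $S_d,S'_d$ are
constant. Putting $u=[\pi]$ in C2 and using induction on the word, we get
\begin{equation}\label{eq:word}
[\pi]=\pi w+(\text{a function of the controls}).
\end{equation}
So the two words of each pair in C6 are equal as endomorphisms, for all values
of the controls.

{\it Step 2: An idempotent product.} The first constraint of C3 gives
\[
p_a(u,a+t)+p_a(u,a)=p_b(u,b+t)+p_b(u,b).
\]
Both sides are thus independent of $a$ and $b$, and so they are additive in
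$t$. By Step 1 they are also affine in $u$. Therefore
\[
p_a=D(a)u+C_au+Ca,\qquad p_b=D(b)u+C_bu+Cb,
\]
where $C,C_a,C_b$ are endomorphisms and $D(t)u$ is additive in each of $t$ and
$u$. In particular, $M_a=D(a)+C_a$ and $M_b=D(b)+C_b$.

Put $u=b$ in the second constraint of C3, and $u=a$ in the third. This gives
\[
\mu=D(a)b+C_ab+\phi(a)=D(b)a+C_ba+\phi'(b)
\]
for some functions $\phi,\phi'$. Computing
$\mu(a,b)+\mu(a,0)+\mu(0,b)+\mu(0,0)$ in both ways shows that $D(a)b=D(b)a$.
It follows that $\mu=D(a)b+C_ab+C_ba$.

Put $w=p_a$, $w'=p_b$ and $w''=\mu$ in C4. Then $p_a+p_b+\mu+u$ is a function
of $(u+a,u+b)$. So its value at $u=a=b=t$ equals its value at zero, that is,
\[
3D(t)t+2(C+C_a+C_b)t+t=0 .
\]
Thus $D(t)t=t$.

{\it Step 3: The ring.} Since $M_a$ and $M_b$ commute for all $a$ and $b$, the
operators $D(t)=M_a(t)+M_a(0)$ and $D(t')=M_b(t')+M_b(0)$ commute. Define
$tt'=D(t)t'$. This product is distributive, commutative and idempotent. It is
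associative because $(tt')t''=t''(tt')=t(t''t')=t(t't'')$. So $H$ is a finite
Boolean ring, and $H=\mathbb{F}_2^I$ with coordinatewise operations. The set
$I$ is nonempty because $h^r=q\geq2$. We write $\varepsilon_i$ for the $i$-th
unit vector and $1$ for the all-one vector.

An endomorphism $X$ that commutes with every $D(t)$ is multiplication by $X1$,
since $Xt=XD(t)1=t\,(X1)$. For $c\neq a$, the operator $M_c$ commutes with
every $M_a(t)$, and hence with every $D(t)$. So $M_c$ is multiplication by
$\bar c:=M_c(c)1$.

{\it Step 4: Surjectivity.} Let $c$ be one of the $x_\ell,y_\ell$. The wire for
$a-\theta_c$ conveys $a+\vartheta(c)$ for some $\vartheta:G\to H$. In check
(c), vary $c$ and fix the masks, the variables and the other free sources. The
output of the auxiliary port does not change. So by \eqref{eq:check},
$\vartheta(c)$ determines $\pr_j(c)$. Hence $\vartheta$ takes all $h$ values.

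By C5, some $p_a+p_c+J(\lambda)$ is a function of $u$ and $a+\vartheta(c)$.
Subtracting its value at $u=0$, we see that $M_a(a)+M_c(c)$ depends only on
$a+\vartheta(c)$. Put $a=\vartheta(c)$ and apply this operator to $1$. We get
$\bar c=\vartheta(c)+\mathrm{const}$, which proves (i).

{\it Step 5: The permutations.} By C6, $S'_d=S_d^{-1}$, and
$S_dD(\varepsilon_i)S_d^{-1}$ commutes with every $D(t)$. It is therefore a
multiplication operator of rank one. Its image is spanned by
$S_d\varepsilon_i$, so $S_d\varepsilon_i$ is a unit vector. Thus $S_d$ permutes
the coordinates. The two permutations commute because $S_1S_2=S_2S_1$. Together
with \eqref{eq:word}, this proves (ii).

\medskip
From now on, $a=b=0$, and $\chi_d$ is defined by \eqref{eq:chi}. A
\emph{setting} of rail $\ell$ is a value of $(x_\ell,y_\ell,z_\ell)$. It
determines all the wires of that rail, and the four rails can be set
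independently. The next claim extracts from each rail a candidate tile for each
$i\in I$.

\begin{claim}\label{cl:rail}
For each rail $\ell$ and each $i\in I$, there are a number
$\tau_\ell(i)\in\{0,\ldots,L+1\}$ and a setting $E_\ell(i)$ with
$(\bar x_\ell)_i=1$ such that the following hold for $0\leq p\leq L$.

(i) If $p\geq\tau_\ell(i)$, then some setting with $(\bar x_\ell)_i=0$ gives
$U_{\ell,p}$ the same value as $E_\ell(i)$ does.

(ii) If $p<\tau_\ell(i)$, then every element of $G$ is the value of
$U_{\ell,p}$ under some setting with $(\bar y_\ell)_i=0$.
\end{claim}
{\it Proof:} We drop the index $\ell$. First let only $z$ and the ballast of
the drain be nonzero. This is admissible, because that ballast misses equation
1. By \eqref{eq:outer}, varying the ballast gives $|K|$ different values of the
drain, all with the same contribution to equation 3. So this contribution takes
at most $q/|K|=h$ values as $z$ varies.

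Now set all clients to zero, and fix all free sources except $z$. By
\eqref{eq:outer}, the contributions of $U_L$ and of the drain to equation 3
together determine $z$. Hence, for every $x$ and $y$, the wire $U_L$ takes at
least $q/h$ values as $z$ varies.

Fix $y$ with $\bar y=1+\varepsilon_i$. For each $\xi\in H$, choose one $x$ with
$\bar x=\xi$, and choose $q/h$ values of $z$ that give distinct values of
$U_L$. This produces a set $\mathscr{X}$ of $q$ settings. Suppose that two of
them give the same value of some $U_p$. They have the same $y$, so they agree
on all later wires, including $U_L$. By the choice of $\mathscr{X}$, they have
different $\bar x$. By C7 and Claim~\ref{cl:ring}, some
$\bar x\bar yw+J(\lambda)$ is a function of $(w,U_L)$. Comparing $w=1$ with
$w=0$ shows that $U_L$ determines $\bar x\bar y$. So the two values of $\bar x$
differ exactly in bit $i$.

Let $\tau_\ell(i)$ be the least $p$ for which $U_p$ is not injective on
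$\mathscr{X}$. Take two settings that collide at this wire, and let $E_\ell(i)$
be the one with $\bar x_i=1$. The other one proves (i). If there is no such
$p$, put $\tau_\ell(i)=L+1$ and take any setting with $\bar x_i=1$. For
$p<\tau_\ell(i)$, the wire $U_p$ is injective on $q$ settings with
$\bar y_i=0$, which proves (ii).

\begin{claim}\label{cl:acc}
If $\chi_d(\lambda^*)\neq0$, then there is a pair $(p,p')\in R_d$ with the
following property: $\chi_d(\lambda)\neq0$ for every $\lambda$ that gives the
four taps \eqref{eq:taps} the same values as $\lambda^*$ does.
\end{claim}
{\it Proof:} By C8 and Claim~\ref{cl:ring}, there is a map $\psi:G\to H$ with
\[
\psi(Y_d)=(1+\chi_d(\lambda))\,w+J(\lambda).
\]
Fix $\lambda$, and let $w$ and the ballast of the accumulator vary. The wire
for $(p,p')$ applies to the preceding wire a map $G\to G$ that is determined by
its four taps.

Suppose that $\chi_d(\lambda)=0$. Then $Y_d$ determines $w$, and then also the
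ballast. So $Y_d$ takes all $h|K|=q$ values. Hence the first wire takes all $q$
values, and all the maps along the accumulator are bijections. Such a $\lambda$
exists, as we may take $\bar x_d=0$. Therefore $\psi$ is onto $H$, and the
first wire, which does not depend on $\lambda$, always takes all $q$ values.

At $\lambda^*$, the function $\psi(Y_d)$ omits some value of $H$, so $Y_d$
omits some value of $G$. Thus the map applied by the wire of some pair $(p,p')$
is not a bijection. Any $\lambda$ with the same four taps gives the same map.
By the previous paragraph, such a $\lambda$ has $\chi_d(\lambda)\neq0$. This
proves the claim.

\medskip
We can now read off the tiling. Fix $d$ and $i$, and put $i'=\sigma_di$. Let
$\lambda^*$ be as follows.
\begin{itemize}
\item Rail $d$ has the setting $E_d(i)$, and rail $d+2$ has the setting
$E_{d+2}(i')$.
\item Rail $d+1$ has $\bar x=\varepsilon_i$ and $\bar y=1$. Rail $d+3$ has
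$\bar x=\varepsilon_{i'}$ and $\bar y=1$.
\end{itemize}
Then $\chi_d(\lambda^*)=\varepsilon_i$. Let $(p,p')\in R_d$ be the pair given
by Claim~\ref{cl:acc}.

Each of the rails $d+1$ and $d+3$, on its own, forces all bits of $\chi_d$
other than bit $i$ to vanish. So if we change the setting of just one rail in a
way that makes bit $i$ vanish, then $\chi_d$ becomes zero. By
Claim~\ref{cl:acc}, such a change must alter the tap on that rail.

If $p-1\geq\tau_d(i)$, then Claim~\ref{cl:rail}(i) gives such a change on rail
$d$ that leaves $U_{d,p-1}$ unaltered. If $p<\tau_{d+1}(i)$, then
Claim~\ref{cl:rail}(ii) gives such a change on rail $d+1$ that leaves
$U_{d+1,p}$ unaltered. Both are impossible. The same reasoning applies to rails
$d+2$ and $d+3$ at $i'$. Hence
\begin{equation}\label{eq:squeeze}
\tau_{d+1}(i)\leq p\leq\tau_d(i),\qquad
\tau_{d+3}(\sigma_di)\leq p'\leq\tau_{d+2}(\sigma_di).
\end{equation}

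This holds for every $i$, and $\sigma_d$ is a permutation. So $d=1$ gives
$\tau_2\leq\tau_1$ and $\tau_4\leq\tau_3$ on all of $I$, and $d=2$ gives
$\tau_3\leq\tau_2$ and $\tau_1\leq\tau_4$. The four functions are therefore
equal to a single function $\tau$. Now \eqref{eq:squeeze} says that
$(\tau(i),\tau(\sigma_di))=(p,p')\in R_d$. Thus $(I,\sigma_1,\sigma_2,\tau)$ is
a periodic tiling, and part A is proved.

{\bf Parts B and C:}

Suppose that $\net_\tiles$ has a linear solution. By Claim~\ref{cl:ring},
$G\cong H^r$ is a vector space over $\mathbb{F}_2$. So we may repeat the
argument with the coset representatives of $\ker f_0$ and of $\ker k$ chosen to
form subspaces. Then $P_{p_a}$ is an additive function of $v$, $u$, $a$ and its
ballast, and the map $\rho_0$ in Claim~\ref{cl:constraints} is additive. So
$p_a$ is additive in the pair $(u,a)$, which means that $D=0$. This contradicts
$D(t)t=t$, and proves part B.

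For $m=m_0$ and $n=3$, part C follows from part A and Lemma~\ref{lem:GK}. For
larger values, add sources joined directly to every terminal, and then add
terminals joined directly to every source. Neither step affects solvability.

{\bf Proof of Corollary~\ref{cor:main}:}

For the first statement, take $\net_\tiles$ for any $\tiles$ that has a
periodic tiling. A computable bound on the field size would let us decide
solvability by trying all codes over all fields up to that size, contrary to
Theorem~\ref{th:main}C.

\section{Conclusion}\label{sec:conclusion}
Solvability of a sum-network with two terminals is a matter of connectivity.
With three terminals and three sources, it is decided by the two-edge criterion
of Shenvi and Dey. We have shown that with three terminals and a large enough
fixed number of sources, no algorithm decides it. In particular, no finite list
of checkable obstructions describes the non-solvable networks of that class.

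Several questions remain. We do not know the least number of sources for which
the 3-terminal problem is undecidable; it lies between 4 and $m_0$. We do not
know whether the problem is decidable for three sources and each fixed number
of terminals. Reversing the edges does not answer this, since the reversal
theorem for sum-networks~\cite{RD} concerns linear codes. Finally, our proof
uses the exact number of symbols on each edge. It does not decide whether the
gap in capacity between $2/3$ and $1$ found in~\cite{SD} has an analogue, for
nonlinear codes, at every fixed number of sources and terminals.

\end{document}
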